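# A Short Complexity Proof for Multimarginal Optimal Transport by Accelerated Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multimarginal optimal transport (MOT) between $m$ probability measures on $n$ points, with cost tensor $C$. Tupitsa, Dvurechensky, Gasnikov and Uribe showed that accelerated alternating minimization finds an $\varepsilon$-optimal plan in $\widetilde O(m^3n^{m+1/2}\|C\|_\infty/\varepsilon)$ operations. We give a short, self-contained proof for their method. One monotone quantity shows that the duality gap is at most a negative multiple of the squared marginal error. Rounding costs a multiple of the first power of that error, so completing a square finishes the proof. No optimal dual solution and no Lipschitz constant is used. The iteration bound also improves by a factor $\sqrt m$.

## I. Introduction

Optimal transport (OT) compares probability measures through the cheapest way of coupling them. Its multimarginal version arises in density functional theory, in economics, and in the computation of Wasserstein barycenters. For $m$ measures on $n$ points it is a linear program with $n^m$ variables, which makes first-order methods and entropic regularization [1], [2] attractive.

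Complexity bounds for multimarginal Sinkhorn algorithms were obtained in [3]. Tupitsa et al. [4] applied the primal-dual accelerated alternating minimization (PD-AAM) method of [5], and their main result is the deterministic bound

$$\widetilde O\left(m^3n^{m+1/2}\|C\|_\infty/\varepsilon\right).\tag{1}$$

Their proof imports from [5] two convergence rates, one for the duality gap and one for the constraints. It then estimates the constants in these rates: the Lipschitz constant $L$ of the dual gradient and the norm $R$ of an optimal dual solution.

Recently, Augustino et al. [6] removed the factor $\sqrt n$ by using different algorithms. Their deterministic result reduces MOT to the area-convex box-simplex solver of [7], and their randomized result reduces it to a packing LP solver. In both cases the convergence analysis lies in the cited solver.

In this paper we prove (1) for the method of [4] using only calculus and convexity. Our contributions are as follows:

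- We bound the duality gap and the rounding cost together. The optimal dual solution then disappears from the argument, along with strong duality and the two lemmas that bound $R$.
- We replace $L$ by the exact decrease of a block step, which gives $O(m^{3/2}\sqrt{n\ln n}\,\|C\|_\infty/\varepsilon)$ iterations.
- We show that the same proof covers explicit step sizes, for which no line search is needed.

The ingredients have known sources. Our invariant is an excessive gap condition in the sense of Nesterov [8]; see [9], [10] for linearly constrained problems. It is implicit in the estimate sequence of [5], whose line search argument we reuse. The entropy formula for a Sinkhorn step and the rounding procedure come from [11] and were extended to tensors in [3]. Rounding is used as an exact $\ell_1$ penalty in [12] and [6]. What we add is the observation that the excessive gap pays for this penalty directly.

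Section II states the problem and introduces the dual function. Section III analyzes the iteration and the rounding. Section IV proves the complexity bound, and Section V concludes.

## II. The Regularized MOT Problem and Its Dual Function

Let $m,n\ge2$. Tensors are indexed by $i=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$. Their norms, inner products and logarithms are taken entrywise. The $k$-th marginal of $X$ is given by $[p_k(X)]_j=\sum_{i:\,i_k=j}X_i$, and $Q$ is the set of nonnegative tensors of total mass one.

Given a cost tensor $C\ge0$ and probability vectors $p_1,\dots,p_m\in\mathbb R^n$, the MOT problem is

$$\min\{\langle C,X\rangle:\ X\in Q,\ \ p_k(X)=p_k,\ k=1,\dots,m\}.\tag{2}$$

Let $X^*$ be a minimizer. An *$\varepsilon$-solution* is a feasible $\widehat X$ with $\langle C,\widehat X\rangle\le\langle C,X^*\rangle+\varepsilon$. We assume $0<\varepsilon\le\|C\|_\infty$, since otherwise every feasible tensor qualifies.

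We use the parameters of [4],

$$\gamma=\frac{\varepsilon}{2m\ln n},\qquad \sigma=\frac{\varepsilon}{32m\|C\|_\infty},\qquad \tilde p_k=(1-\sigma)p_k+\frac{\sigma}{n}\mathbf 1 .$$

For us, the perturbation serves only to make $\ln\tilde p_k$ finite. Define the residual and the regularized objective by

$$r(X)=\big(p_k(X)-\tilde p_k\big)_{k=1}^m\in\mathbb R^{mn},\qquad F(X)=\langle C,X\rangle+\gamma\langle X,\ln X\rangle .$$

The map $r$ is affine and $F$ is convex. The entropy of $X\in Q$ is at most $m\ln n$, so

$$\langle C,X\rangle\le F(X)+\varepsilon/2.\tag{3}$$

For $U=(u_1,\dots,u_m)\in\mathbb R^{mn}$, put

$$B_i(U)=\exp\Big(\sum_{k}[u_k]_{i_k}-\frac{C_i}{\gamma}\Big),\qquad \Sigma(U)=\sum_iB_i(U),\qquad X(U)=\frac{B(U)}{\Sigma(U)}\in Q,$$

$$\phi(U)=\gamma\Big(\ln\Sigma(U)-\sum_k\langle u_k,\tilde p_k\rangle\Big).$$

The dual function $\phi$ is convex, as log-sum-exp is convex. Differentiation gives $\nabla\phi(U)=\gamma\,r(X(U))$. We write $\nabla_k\phi$ for the $k$-th block of the gradient.

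**Lemma 1.** *For every $U$,*

$$F(X(U))+\phi(U)=\langle\nabla\phi(U),U\rangle,\tag{4}$$

$$-\langle C,X^*\rangle\le\phi(U)+\sigma\|C\|_\infty.\tag{5}$$

*Proof.* By definition, $C_i+\gamma\ln X_i(U)=\gamma\sum_k[u_k]_{i_k}-\gamma\ln\Sigma(U)$. Averaging over $i$ with weights $Y\in Q$ gives

$$\langle C,Y\rangle+\gamma\langle Y,\ln X(U)\rangle+\phi(U)=\gamma\langle r(Y),U\rangle .$$

The choice $Y=X(U)$ is (4). For $Y=(1-\sigma)X^*+\sigma n^{-m}\mathbf 1$ we have $r(Y)=0$. Since $\ln X(U)\le0$, this yields $-\phi(U)\le\langle C,Y\rangle\le\langle C,X^*\rangle+\sigma\|C\|_\infty$. ∎

## III. Analysis of the Alternating Minimization Approach

The basic operation is the *Sinkhorn step in block $k$*. It replaces $u_k$ by $u_k+\ln\tilde p_k-\ln p_k(B(U))$ and leaves the other blocks unchanged.

**Lemma 2.** *If the Sinkhorn step in block $k$ takes $U$ to $U^+$, then*

$$\phi(U)-\phi(U^+)\ge\frac{1}{2\gamma}\|\nabla_k\phi(U)\|_2^2 .$$

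*Proof.* The step makes $p_k(B(U^+))=\tilde p_k$, so $\Sigma(U^+)=1$. With $q=p_k(X(U))=p_k(B(U))/\Sigma(U)$, we obtain

$$\phi(U)-\phi(U^+)=\gamma\langle\tilde p_k,\ln\tilde p_k-\ln q\rangle\ge\frac\gamma2\|q-\tilde p_k\|_2^2 .$$

Here we summed the inequality $x\ln(x/y)\ge x-y+\frac12(x-y)^2$ over the coordinates. It holds for $x,y\in(0,1]$ by Taylor's formula, since $(x\ln x)''\ge1$ there. Finally, $\nabla_k\phi(U)=\gamma(q-\tilde p_k)$. ∎

### A. Primal-Dual Accelerated Alternating Minimization

**Algorithm 1 (PD-AAM [4], [5]).** Start from $A_0=0$, $\eta^0=\zeta^0=0$ and $\widehat X^0=X(0)$. For $t=0,1,\dots$:

1. Let $\theta^t$ minimize $\phi$ on the segment $[\eta^t,\zeta^t]$, and put $g^t=\nabla\phi(\theta^t)$.
2. Obtain $\eta^{t+1}$ from $\theta^t$ by the Sinkhorn step in a block $k$ that maximizes $\|\nabla_k\phi(\theta^t)\|_2$.
3. Let $a_{t+1}$ be the positive root of
$$\frac{a_{t+1}^2}{2(A_t+a_{t+1})}\|g^t\|_2^2=\phi(\theta^t)-\phi(\eta^{t+1}).$$
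4. Put
$$A_{t+1}=A_t+a_{t+1},\qquad\zeta^{t+1}=\zeta^t-a_{t+1}g^t,\qquad\widehat X^{t+1}=\frac{A_t\widehat X^t+a_{t+1}X(\theta^t)}{A_{t+1}} .$$

By Lemma 2 and the greedy choice among the $m$ blocks,

$$\phi(\theta^t)-\phi(\eta^{t+1})\ge\frac{\|g^t\|_2^2}{2\gamma m}.\tag{6}$$

Hence the root in Step 3 exists whenever $g^t\neq0$. If $g^t=0$, we stop with $\widehat X^{t+1}=X(\theta^t)$ and $\eta^{t+1}=\theta^t$. The residual is then zero, and so is the gap $F(\widehat X^{t+1})+\phi(\eta^{t+1})$, by (4). In this case (7) and (9) below hold trivially at index $t+1$, so we assume $g^t\ne0$ from now on.

The next lemma contains the whole convergence analysis.

**Lemma 3.** *For every $t\ge1$,*

$$F(\widehat X^t)+\phi(\eta^t)\le-\frac{\gamma t^2}{8m}\,\|r(\widehat X^t)\|_2^2.\tag{7}$$

*Proof.* We show that

$$E_t=A_tF(\widehat X^t)+A_t\phi(\eta^t)+\tfrac12\|\zeta^t\|_2^2$$

does not increase. Write $a,\theta,g$ for $a_{t+1},\theta^t,g^t$. Convexity of $F$ together with (4), Step 3, and Step 4 give, respectively,

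$$\begin{aligned}
A_{t+1}F(\widehat X^{t+1})&\le A_tF(\widehat X^t)+a\langle g,\theta\rangle-a\phi(\theta),\\
A_{t+1}\phi(\eta^{t+1})&\le(A_t+a)\phi(\theta)-\tfrac12a^2\|g\|_2^2,\\
\tfrac12\|\zeta^{t+1}\|_2^2&=\tfrac12\|\zeta^t\|_2^2-a\langle g,\zeta^t\rangle+\tfrac12a^2\|g\|_2^2 .
\end{aligned}$$

Adding the three lines, we get

$$E_{t+1}-E_t\le A_t\big(\phi(\theta)-\phi(\eta^t)\big)+a\langle g,\theta-\zeta^t\rangle.\tag{8}$$

Both terms on the right are nonpositive, because $\theta$ minimizes $\phi$ on $[\eta^t,\zeta^t]$. Thus $E_t\le E_0=0$.

Since $r$ is affine, $\zeta^t=-\gamma\sum_{s<t}a_{s+1}r(X(\theta^s))=-\gamma A_t\,r(\widehat X^t)$. The inequality $E_t\le0$ therefore reads

$$F(\widehat X^t)+\phi(\eta^t)\le-\tfrac12\gamma^2A_t\|r(\widehat X^t)\|_2^2 .$$

Finally, Step 3 and (6) give $a^2/A_{t+1}\ge1/(\gamma m)$, so

$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a}{2\sqrt{A_{t+1}}}\ge\frac1{2\sqrt{\gamma m}} .$$

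Hence $A_t\ge t^2/(4\gamma m)$, and (7) follows. ∎

### B. Rounding to the Feasible Set

**Algorithm 2 (Rounding [11], [3]).** The input is $V_0=X\in Q$.

1. For $k=1,\dots,m$, obtain $V_k$ from $V_{k-1}$ as follows: scale each slice $\{i:i_k=j\}$ whose mass exceeds $[p_k]_j$ down to mass $[p_k]_j$.
2. Put $\tau=1-\|V_m\|_1$ and $e_k=p_k-p_k(V_m)$.
3. Return $\widehat X=V_m+\tau^{1-m}e_1\otimes\dots\otimes e_m$, omitting the last term if $\tau=0$.

**Lemma 4.** *The tensor $\widehat X$ is feasible for (2), and*

$$\langle C,\widehat X\rangle\le\langle C,X\rangle+\|C\|_\infty\sum_k\|p_k(X)-p_k\|_1 .$$

*Proof.* Entries only decrease in Step 1, so $p_k(V_m)\le p_k(V_k)\le p_k$. Each $e_k$ is therefore nonnegative and has sum $\tau$. The added tensor is nonnegative, with mass $\tau$ and marginals $e_k$. Hence $\widehat X$ is feasible and $\langle C,\widehat X\rangle\le\langle C,X\rangle+\tau\|C\|_\infty$.

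The mass removed at stage $k$ is $\|(p_k(V_{k-1})-p_k)_+\|_1$. As $V_{k-1}\le X$, it is at most $\|p_k(X)-p_k\|_1$. These masses add up to $\tau$. ∎

## IV. Complexity of Approximating MOT

**Algorithm 3 (Approximate MOT [4]).** Run Algorithm 1 until the first $t\ge1$ with

$$2\|C\|_\infty\|r(\widehat X^t)\|_1+F(\widehat X^t)+\phi(\eta^t)\le\varepsilon/4.\tag{9}$$

Apply Algorithm 2 to $\widehat X^t$ and return the result $\widehat X$.

This is Algorithm 3 of [4], with three details of the printed version adjusted:

- The test in [4] omits the factor $\|C\|_\infty$. The factor is needed for the test to be invariant under a common rescaling of $C$ and $\varepsilon$.
- The threshold in [4] is $\varepsilon/2$. With that value, the proof below gives accuracy $69\varepsilon/64$ in place of $\varepsilon$.
- The scaling loop in [4] ends at $m-1$. We run it to $m$ to ensure $e_m\ge0$.

As usual, $\exp$, $\ln$ and square roots count as single operations.

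**Theorem 5.** *Algorithm 3 returns an $\varepsilon$-solution of (2) after at most*

$$T=\left\lceil\frac{8\,m^{3/2}\sqrt{n\ln n}\,\|C\|_\infty}{\varepsilon}\right\rceil$$

*iterations. It performs at most $T$ line searches and $O(Tn^m)$ other operations.*

*Proof. Termination.* Put $\rho=\|r(\widehat X^t)\|_2$, so that $\|r(\widehat X^t)\|_1\le\sqrt{mn}\,\rho$. By Lemma 3 and the inequality $b\rho-c\rho^2\le b^2/(4c)$, the left side of (9) is at most

$$2\|C\|_\infty\sqrt{mn}\,\rho-\frac{\gamma t^2}{8m}\rho^2\le\frac{8m^2n\|C\|_\infty^2}{\gamma t^2}=\frac{16\,m^3n\ln n\,\|C\|_\infty^2}{\varepsilon t^2}.$$

This is at most $\varepsilon/4$ for $t\ge T$.

*Accuracy.* By Lemma 4, $\widehat X$ is feasible. The same lemma, (3), and $\|p_k-\tilde p_k\|_1\le2\sigma$ give

$$\langle C,\widehat X\rangle\le F(\widehat X^t)+\frac\varepsilon2+\|C\|_\infty\big(\|r(\widehat X^t)\|_1+2m\sigma\big).$$

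Adding (5) with $U=\eta^t$ and using (9), we obtain

$$\langle C,\widehat X\rangle-\langle C,X^*\rangle\le\frac\varepsilon4+\frac\varepsilon2+(2m+1)\sigma\|C\|_\infty\le\frac{3\varepsilon}4+\frac{5\varepsilon}{64}<\varepsilon .$$

*Cost.* The sums $\sum_k[u_k]_{i_k}$ are formed one index at a time, in $\sum_{k\le m}n^k\le2n^m$ additions. To compute all marginals of a tensor, sum out its indices from last to first. The intermediate tensor with $k$ indices has $n^k$ entries and yields the $k$-th marginal, so the total is again $O(n^m)$. Thus, apart from the line search, an iteration and the test (9) cost $O(n^m)$. Rounding is done once and costs $O(mn^m)$, and $m\le T$. ∎

In [4], an entire iteration, including its line search, is charged $O(mn^m)$ operations. With the same charge for the line search, Theorem 5 gives the complexity

$$O\left(m^{5/2}n^{m+1/2}\sqrt{\ln n}\,\|C\|_\infty/\varepsilon\right).$$

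This proves (1), that is, Theorems 7 and 8 of [4], with a factor $\sqrt m$ to spare. One can also dispense with any convention about the line search.

**Corollary 6.** *Replace the choices in Steps 1 and 3 of Algorithm 1 by*

$$\theta^t=\frac{t\eta^t+2\zeta^t}{t+2},\qquad a_{t+1}=\frac{t+1}{2\gamma m}.$$

*Then Algorithm 3 finds an $\varepsilon$-solution in $O\big(m^{3/2}n^{m+1/2}\sqrt{\ln n}\,\|C\|_\infty/\varepsilon\big)$ operations in total.*

*Proof.* It suffices to check Lemma 3. Now $A_t=t(t+1)/(4\gamma m)\ge t^2/(4\gamma m)$ and $a_{t+1}^2/A_{t+1}\le1/(\gamma m)$. By (6), the second of the three lines leading to (8) still holds, and the other two are unchanged. By convexity of $\phi$, the right side of (8) is at most $\langle g^t,A_{t+1}\theta^t-A_t\eta^t-a_{t+1}\zeta^t\rangle=0$. ∎

We now compare the argument with the earlier ones. In [4] and [5], the gap and the residual are shown to be small separately. To get a small residual from an inequality such as (7), one needs a lower bound on the gap, and this is where an optimal dual solution and its norm $R$ enter. However, the stopping test and the final error involve only a weighted sum of the two quantities. Inequality (7) bounds this sum whatever the residual is.

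The bounds in [6] are $\widetilde O(m^3n^m\|C\|_\infty/\varepsilon)$ for the deterministic method and $\widetilde O(m^2n^m\|C\|_\infty/\varepsilon)$ for the randomized one. Both are better than ours in $n$. A complete proof of the deterministic bound needs rounding, the area convexity of a nonseparable regularizer, and the analysis of an extragradient method with inexact subproblem solutions [7]. The randomized bound needs the analysis of an accelerated packing solver. For the bound (1), Lemmas 1–3 take the place of these tools.

## V. Conclusions

The complexity of accelerated alternating minimization for MOT follows from one monotone quantity, a mass count for the rounding, and the maximization of a quadratic in one variable. The proof relies on no external convergence theorem, and it lowers the iteration bound from $\widetilde O(m^2\sqrt n\,\|C\|_\infty/\varepsilon)$ to $\widetilde O(m^{3/2}\sqrt n\,\|C\|_\infty/\varepsilon)$. The factor $\sqrt n$ enters only when the $\ell_1$ and $\ell_2$ norms of the residual are compared. We do not know whether it is necessary for this algorithm.

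## References

[1] M. Cuturi, "Sinkhorn distances: Lightspeed computation of optimal transport," *NeurIPS*, 2013.

[2] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, and G. Peyré, "Iterative Bregman projections for regularized transportation problems," *SIAM J. Sci. Comput.*, vol. 37, 2015.

[3] T. Lin, N. Ho, M. Cuturi, and M. I. Jordan, "On the complexity of approximating multimarginal optimal transport," arXiv:1910.00152.

[4] N. Tupitsa, P. Dvurechensky, A. Gasnikov, and C. A. Uribe, "Multimarginal optimal transport by accelerated alternating minimization," arXiv:2004.02294.

[5] S. Guminov, P. Dvurechensky, N. Tupitsa, and A. Gasnikov, "On a combination of alternating minimization and Nesterov's momentum," arXiv:1906.03622.

[6] B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu, and C. Che, "Faster algorithms for multimarginal optimal transport," arXiv:2608.09513.

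[7] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627.

[8] Yu. Nesterov, "Excessive gap technique in nonsmooth convex minimization," *SIAM J. Optim.*, vol. 16, 2005.

[9] I. Necoara and J. A. K. Suykens, "Application of a smoothing technique to decomposition in convex optimization," arXiv:1302.3098.

[10] Q. Tran-Dinh and V. Cevher, "A primal-dual algorithmic framework for constrained convex minimization," arXiv:1406.5403.

[11] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

[12] A. Jambulapati, A. Sidford, and K. Tian, "A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport," *NeurIPS*, 2019.
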